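# A Square-Root Limit for Sparse Reactive Policies in Planning Problems with Nonnegative Additive Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse deep reactive policy (S-DRP) takes its wiring from the dynamic Bayesian network of a planning problem. We ask what fraction of the optimal value such a policy can guarantee, given unlimited depth and width and the best possible weights. For problems with $A$ actions, horizon $H$ and nonnegative additive rewards, the answer is $A^{-H/2}$, up to a factor polynomial in $A$ and $H$. An S-DRP with self-connections and a step-dependent output layer always achieves this fraction. Our main result is an unconditional matching limit, which holds even if the output layer may use arbitrary interactions of any fixed order among the local features. The hard problems have unique optimal actions. Their size is necessarily at least exponential in $H$.

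## Introduction

Probabilistic planning problems written in RDDL (Sanner 2010) come with a dynamic Bayesian network (DBN) that records which state variables affect which others. When decisions must be fast, it is attractive to use this graph to design a policy network. Issakkimuthu, Fern, and Tadepalli (2018) introduced S-DRPs for this purpose. The hidden layers of an S-DRP pass information along DBN edges, and one linear layer turns the resulting local features into action scores.

These networks performed well on benchmarks, and the same paper offered two theorems in their support. For additive rewards, the first asserts that S-DRPs represent every policy that is uniquely greedy for some policy's Q-function. The second asserts that radial basis function (RBF) outputs represent every policy whose chosen actions never tie with others under its own Q-function. Both statements cover optimal policies with unique optimal actions.

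This paper examines how much of that promise can hold, even approximately. What fraction of the optimal value can an S-DRP always obtain? Can it improve on the Rollout planner used to train it? Does the guarantee improve with RBF outputs, or with pairwise and higher-order feature interactions?

We answer these questions for finite horizons and nonnegative additive rewards. A short calculation shows that rescaling Rollout's Q-values gives an S-DRP, with self-connections and step-dependent output weights, that earns an $A^{-H/2}$ fraction of the optimum (Theorem 1). Our main contribution is the converse (Theorem 2). Suppose each action is determined by $q$ threshold tests, each applied to a sum of terms that depend on the DBN ancestors of at most $r$ variables. Then there is a problem on which all such policies earn at most a fraction
$$(AHq)^{C_r}A^{-H/2}$$
of the optimum, where $C_r$ depends only on $r$. Thus no fixed interaction order improves the exponent $1/2$. It also follows that the two representation theorems fail in the finite-horizon setting, taking the RBFs to be Gaussian.

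These are worst-case results about very large problems. They do not conflict with the reported benchmark performance.

## Related Work

It has long been known that factored dynamics need not give factored value functions (Koller and Parr 1999). Nevertheless, many methods act on sums of local scores. Examples include factored linear value functions (Guestrin et al. 2003) and reward decompositions (Russell and Zimdars 2003; van Seijen et al. 2017). Our limit applies to their greedy policies whenever each summand reads the ancestors of boundedly many variables, regardless of how it is trained.

Two earlier impossibility results are closest to ours. Allender et al. (2002) give factored MDPs with linear rewards in which even rough approximations to optimal behavior have no succinct representation. Their result covers all polynomial-size circuits, but needs a complexity assumption and does not apply to arbitrarily large S-DRPs. Zahavy et al. (2020) prove unconditional approximation limits for policies that combine local values in deterministic reward-collection problems. Those policies lack knowledge of the full problem, whereas ours may be tailored to it without restriction. We know of no earlier tight bound for this setting.

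Our proof uses a random instance to defeat every fixed rule, following Yao (1977). It also uses symmetrization and decoupling by random partition (de la Peña and Giné 1999), and hypercontractivity (O'Donnell 2014). Lemma 4 is a weak discrete relative of Kane's (2014) strong anticoncentration, proved here by a Littlewood–Offord argument. The main new ingredient is the comparison between a winning strategy and low-value decoys in Lemmas 2 and 3.

## Additive Planning Problems

A *problem* has binary state variables $x_i$, actions $[A]=\{1,\dots,A\}$ with $A\ge2$, an initial state $s_0$, and a horizon $H$. The transition probability is $\prod_i\Pr(x_i'\mid \mathit{parents}(x_i'),a)$. We list every variable among its own parents, which gives the networks self-connections. The reward is $R(s)=\sum_iR_i(x_i)$ with $R_i\ge0$.

The value of a policy is $\mathbb E\sum_{t=1}^HR(s_t)$, and $V^*$ is the optimal value. Policies and Q-functions may depend on the step.

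The *cone* of a variable is the set of its ancestors in the parent graph. A real function of the state has *order $r$* if it is a sum of terms, each depending only on a union of $r$ cones.

## Architectures and Their Guarantees

**Sparse DRPs.** Each hidden layer of an S-DRP has a group of ReLU units for every variable. This group reads the groups of that variable's parents in the preceding layer. Action scores are affine in the last hidden layer, so they have order 1.

Conversely, a large enough S-DRP computes any order-1 scores. Its early layers copy each cone into the corresponding group, and one more layer computes an indicator for every assignment to that cone.

**Richer Outputs.** An *$(r,q)$-policy* chooses its action as an arbitrary function of the outcomes of $q$ tests $p(s)>0$, where each $p$ has order $r$. The tests and the function may vary with the step. We also allow random mixtures of such policies. This covers the following designs.

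- Maximizing order-$r$ scores needs at most $A^2$ pairwise comparisons. Softmax sampling is a mixture of such rules, obtained by adding Gumbel noise to the biases.
- Gaussian RBF outputs have logarithms of order 2, so they give $(2,A^2)$-policies.
- Adding a dense head with $w$ ReLUs to an S-DRP gives a $(1,2^w(w+A^2))$-policy. For each activation pattern, test every preactivation and every score difference.

**A Guarantee for S-DRPs.** Let $Q_k(s,a)$ be the expected reward, with $k$ steps remaining, of taking $a$ and then acting uniformly at random. Rollout estimates these values and maximizes them. The next proof instead samples in proportion to them, which is one step of the reward-weighted update of Dayan and Hinton (1997).

**Theorem 1.** *For every problem there are constants $\theta_{k,a}>0$ such that the policy $\arg\max_a\theta_{k,a}Q_k(s,a)$ has value at least $A^{-H/2}V^*$. This policy is an S-DRP with a step-dependent output layer.*

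*Proof.* When actions are independent of states, each cone evolves autonomously. Hence $Q_k(\cdot,a)$ has order 1, which proves the second claim.

Let $U_k,W_k,V_k$ be the $k$-step value functions of the uniform policy, the policy that samples in proportion to $Q_k$, and an optimal policy. We show by induction that
$$W_k\ge U_k,\qquad U_kW_k\ge A^{-k}V_k^2.$$
If $U_k(s)=0$, every policy earns zero from $s$. This includes $k=0$. Otherwise, write $u_a,w_a,v_a$ for the three policies' action values at $s$. At every successor state, induction gives
$$(R+U_{k-1})(R+W_{k-1})\ge\big(R+\sqrt{U_{k-1}W_{k-1}}\big)^2\ge A^{1-k}(R+V_{k-1})^2.$$
Cauchy–Schwarz now gives $u_aw_a\ge A^{1-k}v_a^2$. Also $w_a\ge u_a$. Therefore
$$W_k=\frac{\sum_au_aw_a}{\sum_au_a}\ge\frac{\sum_au_a^2}{\sum_au_a}\ge U_k,\qquad U_kW_k=\frac1A\sum_au_aw_a\ge A^{-k}V_k^2.$$
It follows that $W_H(s_0)\ge A^{-H/2}V^*$.

If the numbers $1/\theta_{k,a}$ are independent standard exponential variables, the stated rule samples in proportion to $Q_k$, independently at each step. Some fixed choice of these numbers does at least as well as the average. □

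## Decoys for Low-Degree Tests

The hard problems will contain a winning strategy hidden among decoys. We show in this section that decoys are worth little, yet conceal the strategy from polynomial tests.

**Signals and Decoys.** Consider a finite forest with roots at level 1 and all leaves at level $h$. A *marking* assigns words in $[A]^h$ to some of the leaves.

A *schedule* is a set of nodes that includes all leaves. It generates a random marking as follows. A scheduled node at level $j$ draws letters $j'+1,\dots,j$, where $j'$ is the level of its nearest scheduled proper ancestor, or 0 if there is none. All draws are independent and uniform. Each leaf receives the word drawn along its path.

The *signal* $S$ is generated by scheduling every node. A *$c$-decoy* is a random marking produced in two stages. First draw, from any joint distribution, a set of leaves and a schedule with at most $c$ nodes on each root-to-leaf path. Then generate a marking from the schedule and retain only the chosen leaves. The class of $c$-decoys is closed under mixtures and under deletions of leaves made independently of the letters.

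A *strategy* assigns a letter to every node. It *matches* a marked leaf if its letters along the path spell that leaf's word. Let $\mathrm{val}(x)$ be the largest fraction of all leaves that one strategy matches in the marking $x$. Thus $\mathrm{val}(S)=1$.

**Lemma 1.** *If $X$ is a $c$-decoy on the full $n$-ary tree with $h$ levels, then $\mathrm{val}(X)\le A^{c-h}+Y$, where $Y\ge0$ and $\mathbb EY\le hA^{c+h}/\sqrt n$.*

*Proof.* Fix the schedule and retain all leaves. Let $\phi_u(b)$ be the fraction of leaves below $u$ whose words begin with $b$.

Suppose $u$ is unscheduled and at level $j$, and let $b\in[A]^{j-1}$ and $a\in[A]$. Given the draws above $u$, the difference $\phi_u(ba)-\phi_u(b)/A$ is an average of $n$ independent variables in $[-1,1]$, one per child. They have mean zero because letter $j$ is drawn below $u$. Let $e(u)$ be the maximum absolute difference over $b,a$. Then $\mathbb Ee(u)\le A^h/\sqrt n$. Set $e(u)=0$ at scheduled nodes.

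Now fix the marking and a strategy. Follow a uniform path $u_1,\dots,u_h$. Let $b_j$ be the strategy's first $j$ letters, and let $\nu_j$ count the unscheduled nodes among $u_1,\dots,u_j$. Then
$$A^{\nu_j}\phi_{u_j}(b_j)\le A^{\nu_{j-1}}\phi_{u_j}(b_{j-1})+A^he(u_j).$$
Given $u_{j-1}$, the mean of $\phi_{u_j}(b_{j-1})$ is $\phi_{u_{j-1}}(b_{j-1})$. Take expectations over the path and telescope. Since $\nu_h\ge h-c$, the matched fraction is at most $A^{c-h}+A^c\sum_j\mathbb E_{u_j}e(u_j)$. The last term does not depend on the strategy, and we take it as $Y$. □

**Truncated Moments.** Threshold tests can have wildly unequal weights, so we measure size by $\langle Y\rangle=\mathbb E\min(1,Y^2)$. We use three standard facts.

- **(F1)** $\langle\sum_{i=1}^mY_i\rangle\le m\sum_i\langle Y_i\rangle$, and $\langle aY\rangle\le\max(1,a^2)\langle Y\rangle$.
- **(F2)** If $f$ has degree at most $d$ in independent bits with means in $[\alpha,1-\alpha]$, then $\langle\mathbb Ef\rangle\le\min(1,\mathbb Ef^2)\le O_{d,\alpha}(\langle f\rangle)$.
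- **(F3)** If the $Y_i$ are independent, the $Y_i'$ are independent copies, and $y$ is constant, then $\min(1,\sum_i\langle Y_i-Y_i'\rangle)\le O(\langle y+\sum_iY_i\rangle)$.

Fact (F1) follows from Cauchy–Schwarz. Fact (F2) follows from the Paley–Zygmund inequality and the hypercontractive bound $\mathbb Ef^4\le O_{d,\alpha}((\mathbb Ef^2)^2)$ (O'Donnell 2014, Chapter 9).

For (F3), put $Z_i=Y_i-Y_i'$. Then $\langle\sum Z_i\rangle\le4\langle y+\sum Y_i\rangle$. Applying (F2) to the signs of the $Z_i$ gives $\mathbb E\min(1,\sum Z_i^2)\le O(\langle\sum Z_i\rangle)$. The left side is at least $1-\prod_i\mathbb Ee^{-\min(1,Z_i^2)}\ge1-e^{-\sum_i\langle Z_i\rangle/2}$.

**Comparing Signals with Decoys.** A function of markings has *degree $r$* if it has the form
$$g(x)=\sum_Tg_T(x|_T),$$
where $T$ ranges over sets of at most $r$ marked leaves, including the empty set. We show that such a function cannot be small on decoys and large on the signal.

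**Lemma 2.** *Let $S^j$ be generated by scheduling exactly levels $j$ and $h$. Every $g$ of degree 1 satisfies*
$$\langle g(S)\rangle\le O(A^2h)\max_{1\le j\le h}\langle g(S^j)\rangle.$$

*Proof.* Call the maximum $\epsilon$. We may assume it is below a small absolute constant, so the truncation at 1 in (F3) can be dropped. Write $g(x)=g_0+\sum_\ell g_\ell(x_\ell)$, summing over leaves.

Under $S^h$ the words are independent and uniform. By (F3), we can move a constant from each $g_\ell$ into $g_0$ so that $\sum_\ell\langle g_\ell(w)\rangle=O(\epsilon)$ for uniform $w$. Clip each $g_\ell$ to $[-1,1]$. Every leaf's word is uniform under $S$ and under each $S^j$, so in each case clipping changes $g$ with probability $O(\epsilon)$. We may therefore assume
$$\sum_\ell\mathbb Eg_\ell(w)^2=O(\epsilon),\qquad\langle g(S^j)\rangle=O(\epsilon)\ \text{ for all }j.\tag{1}$$

For $u$ at level $j$ and $b\in[A]^j$, define
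$$m_u(b)=\sum_{\ell\text{ below }u}\mathbb E[g_\ell(w)\mid w\text{ begins with }b].$$
Under $S^j$, the level-$j$ nodes draw independent prefixes. Given those prefixes, the leaves are independent. By (1), $g(S^j)$ differs from its conditional mean $g_0+\sum_um_u$ by $O(\epsilon)$ in mean square. Facts (F1) and (F3) give
$$\sum_{u\text{ at level }j}\langle m_u(b)-m_u(b')\rangle=O(\epsilon)$$
for independent uniform $b,b'$. Comparing each prefix with an independent third one, (F1) extends this bound to any coupling of two uniform prefixes.

For $b\in[A]^{j-1}$, put $o_u(b)=\max_{a,a'}|m_u(ba)-m_u(ba')|$. Apply the bound to $(ba,ba')$ with $b,a,a'$ independent and uniform. This gives
$$\sum_{u\text{ at level }j}\langle o_u(b)\rangle=O(A^2\epsilon).\tag{2}$$

In the signal, let $a_u$ be the letter drawn at $u$, and let $b_u$ be the uniform prefix drawn above it. Telescoping over levels gives
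$$g(S)-\mathbb Eg(S)=\sum_u\Delta_u,\qquad\Delta_u=m_u(b_ua_u)-\frac1A\sum_am_u(b_ua).$$
By (2), the probability that some $o_u(b_u)$ exceeds 1 is $O(A^2h\epsilon)$. With nodes ordered by level, the variables $\Delta_u\mathbf 1[o_u(b_u)\le1]$ are martingale differences. By (2) their total variance is $O(A^2h\epsilon)$. Hence $\langle g(S)-\mathbb Eg(S)\rangle=O(A^2h\epsilon)$.

Finally, $\mathbb Eg(S)=\mathbb Eg(S^h)$. By (1), both $\mathrm{Var}\,g(S^h)$ and $\langle g(S^h)\rangle$ are $O(\epsilon)$, so $\langle\mathbb Eg(S)\rangle=O(\epsilon)$. Apply (F1). □

**Lemma 3.** *For every $r\ge1$ and every forest with at most $h$ levels, there is a $2r$-decoy $X$ such that all $g$ of degree $r$ satisfy*
$$\langle g(S)\rangle\le K_r\langle g(X)\rangle,\qquad K_r=(Ah)^{O_r(1)}.$$

*Proof.* We use induction on $r$, and may assume there are exactly $h$ levels. For $r=1$, take $S^j$ with $j$ uniform. Lemma 2 gives $K_1=O(A^2h^2)$.

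For $r\ge2$, add a virtual node at level 0 above the roots. Let $g_{\le1}$ collect the terms with $|T|\le1$. For $0\le j<h$ and $2\le k\le r$, let $g_{j,k}$ collect the terms whose set $T$ lies below one level-$j$ node and meets exactly $k$ of its child subtrees. These at most $rh$ parts sum to $g$.

*Step 1: isolating a part.* Fix a marking $x$. Independently keep each level-$j$ node with probability $\alpha$ and each level-$(j+1)$ node with probability $\alpha'$. Delete all leaves below discarded nodes, obtaining $\tilde x$. Then $g(\tilde x)$ has degree at most $2r$ in these choices. Its mean is a polynomial of degree at most $r$ in each of $\alpha,\alpha'$, and the coefficient of $\alpha(\alpha')^k$ is $g_{j,k}(x)$.

By interpolation, this coefficient is a fixed linear combination of the means on the grid $\{1/(r+2),\dots,(r+1)/(r+2)\}^2$. Draw $(\alpha,\alpha')$ uniformly from that grid. Facts (F1) and (F2) give
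$$\langle g_{j,k}(x)\rangle\le O_r(\langle g(\tilde x)\rangle).\tag{3}$$
The same argument handles $g_{\le1}$: keep each leaf with probability $\alpha$ and add the coefficients of $\alpha^0$ and $\alpha^1$.

*Step 2: replacing the upper levels.* Put $f=g_{j,k}$. If $j\ge1$, condition on the signal's letters below level $j$. Then $f$ has degree 1 in the marking of the forest cut off at level $j$. By the base case, we can replace the signal on these upper levels by a 2-decoy with no deletions. The resulting marking $S'$ satisfies $\langle f(S)\rangle\le K_1\langle f(S')\rangle$. If $j=0$, put $S'=S$.

*Step 3: replacing the lower levels.* Color the subtrees rooted at level $j+1$ red or blue by independent fair coins. Let $f^\times$ collect the terms of $f$ whose sets meet both colors. For a fixed marking, $f^\times$ has degree at most $r$ in the coins and mean $(1-2^{1-k})f$. Thus (F2) gives $\langle f(S')\rangle\le O_r(\langle f^\times(S')\rangle)$.

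Given the colors, the upper letters and the blue marking, $f^\times$ has degree $r-1$ in the red marking. By induction we can replace the red signal by a $2(r-1)$-decoy, losing a factor $K_{r-1}$. That decoy's distribution depends only on the red forest. We then do the same for blue. The combined marking $X'$ is a $2r$-decoy.

Writing subscripts for restriction to one color, we have
$$f^\times(X')=f(X')-f(X'_{\rm red})-f(X'_{\rm blue}).$$
Let $X_{j,k}$ be the uniform mixture of these three $2r$-decoys. By (F1),
$$\langle g_{j,k}(S)\rangle\le O_r(K_1K_{r-1}^2)\,\langle g_{j,k}(X_{j,k})\rangle.$$

The base case gives a corresponding bound for $g_{\le1}$. Apply the deletions of Step 1 to each part's decoy, and let $X$ be the uniform mixture of the results. Its distribution does not depend on $g$. By (3) and (F1), we can take $K_r=O_r(h^2K_1K_{r-1}^2)$. □

**Hiding the Signal.** We next show that one extra decoy barely changes a polynomial when many decoys are already present. Lemma 3 will transfer this property to the signal. Write $x^i$ for $x$ with bit $i$ flipped, and put $\gamma_r=8^{-r}$.

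**Lemma 4.** *There are constants $B_r$ with the following property. If $f$ has degree at most $r$ on $\{0,1\}^m$ and $0<\eta\le1$, then for independent uniform $x$ and $i$,*
$$\Pr\big(|f(x^i)-f(x)|>\eta|f(x)|\big)\le B_rm^{-\gamma_r}/\eta.$$

*Proof.* The case $r=0$ is trivial. For $r\ge1$, put $\delta=B_{r-1}m^{-\gamma_{r-1}}$ and $L=\lceil m^{\gamma_{r-1}/4}\rceil$. Let $D_jf=f|_{x_j=1}-f|_{x_j=0}$, which has degree at most $r-1$ and ignores bit $j$.

Choose a uniform point $z$ and a uniform $L$-subset $J$ of the coordinates. Obtain $y$ from $z$ by resampling the bits in $J$. Call $j\in J$ *bad* if
$$|D_jf(y)-D_jf(z)|>|D_jf(z)|/2.$$
Condition on $j\in J$, and walk from $z$ to $y$ by flipping the differing bits other than $j$ in random order. Each flip starts at a uniform point and uses an independent uniform coordinate other than $j$. If every flip changes $D_jf$ by a relative amount at most $1/(3L)$, then $j$ is not bad. By induction, each flip violates this with probability at most $6L\delta$. Hence $\beta=\sum_{j\in J}\Pr(j\text{ bad}\mid z,J)$ satisfies $\mathbb E\beta\le6L^3\delta$.

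Fix $z,J$ and sort $J$ by decreasing $|D_jf(z)|$. Let $i$ be its $k$th element and put $\tau=|D_if(z)|$. If $i$ is not bad and $|D_if(y)|>\eta|f(y)|$, then $\tau>0$ and the event $G=\{|f(y)|\le2\tau/\eta\}$ holds.

Assume $\tau>0$, and let $F$ be $f$ clipped to $[-3\tau/\eta,3\tau/\eta]$. For each of the first $k$ elements $j$ of $J$, let $\sigma_j$ be the sign of $D_jf(z)$. If $j$ is not bad, then $\sigma_jD_jf(y)\ge\tau/2$. In all cases, therefore,
$$\sigma_jD_jF(y)\ge\frac\tau2\mathbf 1_G-\frac{7\tau}\eta\mathbf 1[j\text{ bad}].$$
On the other hand, summing over these $k$ elements,
$$\sum_j\mathbb E\,\sigma_jD_jF(y)=2\,\mathbb E\Big[F(y)\sum_j\sigma_j(2y_j-1)\Big]\le\frac{6\tau\sqrt k}\eta.$$
Thus $\Pr(G\mid z,J)\le(12/\sqrt k+14\beta)/\eta$.

Add the probability that $i$ is bad, and average over $k,z,J$. The pair $(y,i)$ is then uniform, so the probability in the lemma is at most $(24/\sqrt L+90L^3\delta)/\eta=O_r(m^{-\gamma_r})/\eta$. □

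A *cell* is a pair consisting of a leaf and a word. Give each cell $M$ *slots*. To *place* a marking, put one token for each marked leaf in an independent uniform slot of the corresponding cell. We identify a placed marking with its vector of slot counts.

Define the *noise* as $N=\sum_{i=1}^{\lambda-1}\xi_iX_i$. Here the $\xi_i$ are fair bits, the $X_i$ are placed copies of the decoy from Lemma 3, and all are independent.

**Lemma 5.** *For $0<\delta<1$ there is an integer $\lambda\le(Ah/\delta)^{O_r(1)}$ with the following property, for every $M$ and every forest with at most $h$ levels. If $S$ is an independent placed signal and $p$ is a polynomial of degree at most $r$, then the tests $p(N)>0$ and $p(N+S)>0$ disagree with probability at most $\delta$.*

*Proof.* Only finitely many count vectors occur. By subtracting a small positive constant, we may assume that $p$ vanishes on none of them, without changing any test.

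Fix $N$ and a slot index for each leaf. The function $g(x)=(p(N+x)-p(N))/p(N)$ has degree $r$ in the marking $x$. Disagreement implies $|g(S)|>1$. Apply Lemma 3 and average over what was fixed. For $0<\eta\le1$ and an independent placed decoy $X$, the disagreement probability is at most
$$K_r\Big(\eta^2+\Pr\big(|p(N+X)-p(N)|>\eta|p(N)|\big)\Big).$$

Now apply Lemma 4 to $f(\xi)=p(\sum_{k=1}^\lambda\xi_kX_k)$, and average over the $X_k$. Given $\xi_i=0$, the pair $(f(\xi),f(\xi^i))$ is distributed as $(p(N),p(N+X))$. So the last probability is at most $2B_r\lambda^{-\gamma_r}/\eta$. Taking $\eta=\lambda^{-\gamma_r/3}$ gives the bound $O_r(K_r\lambda^{-2\gamma_r/3})$, which proves the lemma. □

## Hard Planning Problems

Decoys planted early in a game are cheap, since many actions must be right to collect them. We use them to conceal the first half of the winning strategy. A policy must then either guess that half or settle for decoy rewards.

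**Theorem 2.** *For every $r\ge1$ there is a constant $C_r$ with the following property. For all $A\ge2$ and $H,q\ge1$, there is a problem with $A$ actions, horizon $H$, nonnegative additive rewards and $V^*>0$ in which every $(r,q)$-policy has value at most*
$$(AHq)^{C_r}A^{-H/2}\,V^*.$$
*The optimal action is unique at every state and step.*

*Proof.* For $H\le3$ the bound is trivial with $C_r\ge2$, and the registers of Step 5 alone give a suitable problem. Otherwise put $h=H-2$, $t_0=\lfloor h/2\rfloor$ and $\delta=1/(Ahq)$, and take $\lambda$ from Lemma 5. Let $n$ be a large power of two. Below, $o(1)$ refers to $n\to\infty$ and is uniform over decision rules and over $M$.

*Step 1: a game.* An agent chooses $h$ actions. Between consecutive actions, nature reveals an independent uniform symbol in $[n]$. Nature's histories form a full $n$-ary tree with $h$ levels. A complete play determines a cell, and the payoff is the number of tokens in that cell.

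A *position of depth $t$* is a pair $(b,u)\in[A]^t\times[n]^t$ of past actions and symbols. Place one signal on the whole tree. For every position of depth $t<t_0$, also place independent noise $N_{b,u}$ on the subtree rooted at $u$, prefixing all its words by $b$. Let $Z$ be the total count vector. For every realization of $Z$, some strategy earns at least 1 on every play.

Consider an agent whose action at each position is a fixed function of $q$ tests on polynomials in $Z$ of degree at most $r$. The polynomials may differ between positions. We bound its expected payoff.

*Step 2: payoff from noise.* Given $Z$, the agent follows a strategy. At each $u\in[n]^t$ this strategy has a single action prefix $b$. The noise $N_{b,u}$ consists of fewer than $\lambda$ decoys on a tree with $h-t$ levels. Apply Lemma 1 with $c=2r$. Since $b$ may depend on $Z$, we sum the error terms over all $b$. The expected payoff from noise is at most
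$$\sum_{t<t_0}\lambda A^{2r-h+t}+o(1)\le\lambda A^{2r-h+t_0}+o(1).\tag{4}$$

*Step 3: payoff from the signal.* Let $E_t$ be the event that the first $t$ actions equal the signal's letters along nature's path. Collecting a signal token requires $E_{t_0}$. We claim that, for $0\le t<t_0$,
$$\Pr(E_{t+1})\le(1/A+q\delta)\Pr(E_t)+o(1).\tag{5}$$

Suppose $t\ge1$. Condition on nature's first $t-1$ symbols $u$ and on the signal's first $t$ letters $b$ along this path. For $\omega\in[n]$, let $Z_\omega$ consist of $N_{b,u\omega}$ and the signal's tokens below $u\omega$. Condition also on all tokens outside these blocks. The blocks remain independent. The event $E_t$ is now determined by $tq$ fixed polynomial tests.

Let $\omega$ be nature's next symbol. Define $E_t'$ by evaluating those tests after replacing $Z_\omega$ with an independent copy. Then $\Pr(E_t')=\Pr(E_t)$. To compare the events, draw two copies of every block and select between them by fair bits. Each tested polynomial has degree at most $r$ in those bits, and we may assume it never vanishes, as in Lemma 5. Replacing $Z_\omega$ flips one uniform bit. By Lemma 4 with $\eta=1$, the events $E_t$ and $E_t'$ differ with probability at most $tqB_rn^{-\gamma_r}=o(1)$.

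Now condition on $\omega$, the other blocks and the replacement copy. This determines $E_t'$ and leaves the distribution of $Z_\omega$ unchanged. By Lemma 5, removing the signal's tokens from $Z_\omega$ changes the action at $(b,u\omega)$ with probability at most $q\delta$. After their removal, the action is independent of the signal's next letter, so it equals that letter with probability $1/A$. This proves (5) for $t\ge1$. For $t=0$, apply this last argument directly, conditioning on all noise except that of the root position.

Iterating (5) gives $\Pr(E_{t_0})\le A^{-t_0}(1+1/h)^{t_0}+o(1)\le2A^{-t_0}+o(1)$. Together with (4), this lets us fix $n$ so that every such agent has expected payoff at most $3\Lambda$, where
$$\Lambda=\lambda A^{2r+1}A^{-H/2}.$$

*Step 4: encoding the game as a DBN.* For each slot $\kappa$, let $x_\kappa$ indicate that it is occupied. The total number of tokens is bounded independently of $M$. As $M\to\infty$, the probability that $x=Z$ therefore tends to 1. Moreover, a function of sufficiently many fair *seed* bits approximates the law of $x$ arbitrarily well in total variation, while staying in its support. Choose $M$ and the seed length so that the bound $4\Lambda$ holds when tests and payoffs use this generated vector $x$.

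The state consists of a clock, the seed, a history register, the bits $x_\kappa$, and reward bits $y_\kappa$. All start at zero.

- The first transition draws the seed.
- The second sets each $x_\kappa$ from the seed and resets the seed to zero. The $x_\kappa$ then remain fixed.
- The remaining $h$ transitions play the game. The history register records the actions and draws nature's symbols as fair bits.
- The last transition sets $y_\kappa=1$ exactly when $x_\kappa=1$ and $\kappa$ belongs to the cell just played.

The reward is $\sum_\kappa y_\kappa$. Given the state and action, all next-state bits are independent. Apart from itself, $x_\kappa$ has only the clock and seed as parents, and $y_\kappa$ has only the clock, the history and $x_\kappa$. The clock, seed and history do not depend on $x$ or $y$. Consequently, each cone contains at most one $x_\kappa$.

At a game position, all variables other than $x$ have fixed values. An order-$r$ function there is a polynomial of degree at most $r$ in $x$. Every $(r,q)$-policy thus earns at most $4\Lambda$. An unrestricted policy sees $x$ and the history, so $V^*\ge1$.

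*Step 5: removing ties.* For each action $a$, add a shift register of $H$ bits whose first bit records whether $a$ was just taken. Give its $k$th bit a small reward $\beta_{a,k}>0$. With $k$ steps remaining, the registers' existing contents contribute equally to all action values. Apart from that contribution, $\beta_{a,k}$ occurs only in the optimal value of action $a$, with coefficient 1, and no larger index occurs. We can therefore choose these rewards successively for $k=1,\dots,H$ to avoid all ties. We make them small enough to contribute at most $\Lambda$ to any episode.

The registers add no dependence on $x$ to any cone. The only new information they supply during the game is the first two actions, which may have depended on the seed. For each of the $A^2$ possible pairs, the continuation is a rule covered by Step 4. Payoffs are nonnegative, so we may sum over these pairs. Every $(r,q)$-policy has value at most
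$$4A^2\Lambda+\Lambda\le5\lambda A^{2r+3}A^{-H/2}.$$
Since $\lambda\le(AHq)^{O_r(1)}$ and $V^*\ge1$, the theorem follows. □

**Comparison of Architectures.** Fix $A$ and $r$. For $A^2\le q\le2^{o(H)}$, Theorems 1 and 2 show that the worst-case fraction attained by the best $(r,q)$-policy is $A^{-H/2+o(H)}$. Linear outputs, Gaussian RBF outputs, interactions of any fixed order, and dense heads with $o(H)$ ReLUs all share this exponent. We have not determined the polynomial factor, or how fast $r$ must grow with $H$ to change the exponent.

**Comparison to the Representation Theorems.** The optimal policy in Theorem 2 is both Q-representable and Q-distinct in the terminology of Issakkimuthu, Fern, and Tadepalli (2018), with finite-horizon Q-values. For large $H$, no S-DRP or Gaussian RBF S-DRP comes close to its value, even with a separate network at each step. Their argument assumes that the future distribution of a variable depends only on its DBN ancestors. A state-dependent policy can break this property, because other variables act through its choice of actions. The property does hold for state-independent base policies, and Theorem 1 uses their idea in that case.

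**Comparison to Rollout.** Suppose one first action leads to a unit reward that requires a particular sequence of $H-1$ further actions. Suppose another gives a sure reward slightly above $A^{1-H}$. Rollout with exact Q-values takes the sure reward. The rescaling in Theorem 1 therefore asymptotically halves its worst-case exponent.

**The Role of Chance and Size.** Higher orders do improve the guarantee when randomness is confined to the initial state and reward is paid only at the end. The reward $w_b$ of each action sequence $b$ then has order 1. Sampling each action in proportion to the sum of $w_b^r$ over its completions uses order-$r$ scores. By Hölder's inequality, this earns
$$\frac{\sum_bw_b^{r+1}}{\sum_bw_b^r}\ge A^{-H/(r+1)}\max_bw_b.$$
Theorem 2 shows that chance moves between decisions can eliminate this benefit.

Large problems are also necessary. With $m$ variables, optimizing the best single reward term earns at least $V^*/m$ and requires reading only one cone. For fixed $A$, $r$ and $q\ge A^2$, any family satisfying Theorem 2 must therefore have exponentially many variables in $H$.
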